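# Accuracy of the Persistency Model for Programs with Few Constraints and Log-Concave Marginals

Claude

*Autonomous unpublished manuscript*

The persistency model of Natarajan, Song, and Teo uses only the marginal distributions of the objective coefficients to predict the expected optimal value of a discrete optimization problem and the distribution of each variable at the optimum. Its predictions are exact for an extremal joint distribution. We bound their error when the coefficients are instead independent, with log-concave marginals.

Suppose the convex hull of the feasible region is described by bounds on the $n$ variables and $m$ further constraints. Then the model overestimates the expected optimal value by at most $m$ times an explicit scale of the objective terms. The bound holds for every $n$ and every constraint matrix, needs no nondegeneracy, and has the best possible constant. For 0-1 problems with equal variances, the mean squared error of the persistence values is at most $7m/n$, and this order is attained.

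For 0-1 problems with equality constraints, we prove a matching lower bound on the error in value when the variances are comparable and the model's probabilities stay away from 0 and 1. When certain effective resistances are small, we identify this error to first order as a weighted sum of them. Extensions cover weakly dependent coefficients, matroid constraints, and multidimensional knapsack problems.

*Key words:* persistency; marginal distribution model; random linear programs; price of correlations; effective resistance

## 1. Introduction

This paper concerns the integer program

$$Z(c)=\max\{c'x: x\in\mathcal X\},\qquad \mathcal X=\{x\in\mathbb Z^n: Ax\le b,\ \alpha\le x\le\beta\},\tag{1}$$

whose coefficient vector $c$ is random. The *persistency problem* asks for $EZ(c)$ and for the *persistence values* $P(x_i(c)=k)$, where $x(c)$ is an optimal solution.

Natarajan, Song, and Teo (2009), NST below, proposed to answer both questions from the marginals of $c$. Their marginal distribution model selects, among all joint distributions with these marginals, one that maximizes $EZ(c)$. The maximum $Z^*$ and the corresponding persistence values come from a single concave program.

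The model is meant to stand in for distributions that are not extremal. NST compare it with simulations under independent coefficients and find close agreement. Such agreement is not automatic. If $n$ binary variables are forced to be equal and the coefficients are standard normal, then $Z^*$ has order $n$, while the expected optimum under independence has order $\sqrt n$. When can the model be trusted?

We show that its error is controlled by the number of constraints. Take a 0-1 problem whose convex hull is described by $0\le x\le1$ and $m$ further linear constraints. Let the coefficients be independent and log-concave, with arbitrary means and common standard deviation $\sigma$. If $p_i$ is the model's probability that $x_i=1$, then

$$0\le Z^*-EZ(c)\le\sqrt3\,\sigma m,\qquad \frac1n\sum_{i=1}^n\big(P(x_i(c)=1)-p_i\big)^2\le\frac{7m}{n}.\tag{2}$$

Neither bound involves the entries of the constraint matrix, and the first does not involve $n$.

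## 2. Problem Formulation

Throughout, $c_i$ has a log-concave density $f_i$, distribution function $F_i$, mean $\mu_i$, and standard deviation $\sigma_i$. This covers normal, uniform, exponential, logistic, and Gumbel marginals. We use three standard facts:

- $F_i$ and $1-F_i$ are log-concave (Bagnoli and Bergstrom 2005).
- $f_i\le1/\sigma_i$, and $P(|c_i-\mu_i|>s\sigma_i)\le e^{1-s}$ (Lovász and Vempala 2007).
- $f_i\ge\min(F_i,1-F_i)/(\sqrt3\sigma_i)$ (Bobkov 1999).

Let $\Theta$ be the set of joint distributions with these marginals, and let $\nu\in\Theta$ be the independent one.

**The relaxation.** Let $\mathcal P(b)=\{x\in\mathbb R^n:Ax\le b,\ \alpha\le x\le\beta\}$, where $\alpha,\beta$ are integer vectors and equations are written as pairs of inequalities. Put $\mathcal P=\mathcal P(b)$ and $Z_{\mathcal P}(c)=\max_{x\in\mathcal P}c'x$. The program is *integral* if $\mathcal P$ is the convex hull of $\mathcal X$, so that $Z=Z_{\mathcal P}$. We assume that $\mathcal X\ne\emptyset$ and that $\mathcal P$ has a point with $\alpha<x<\beta$. The latter holds after deleting variables that stay at a bound throughout $\mathcal P$.

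We say that the program has *at most $m$ effective constraints* if there are vectors $\hat b\ge b$, arbitrarily close to $b$, such that the tight rows of $A$ have rank at most $m$ at every point of $\mathcal P(\hat b)$. Bounds on variables are not counted. The choice $m=\operatorname{rank}A$ always qualifies, and §4.1 shows that a much smaller one may. Fix any such $m\le n$.

**The model.** Put $d_i=\beta_i-\alpha_i$ and $p_i(x)=(x_i-\alpha_i)/d_i$, and define

$$\Phi(x)=\sum_i\Big(\alpha_i\mu_i+d_i\int_{1-p_i(x)}^1F_i^{-1}(s)\,ds\Big),\qquad Z_0^*=\max_{x\in\mathcal P}\Phi(x).$$

This is the compact relaxation in Proposition 1 of NST, taken over $\mathcal P$. It satisfies $E_\theta Z\le Z^*\le Z_0^*$ for all $\theta\in\Theta$. For integral 0-1 programs, $Z^*=Z_0^*$ and the maximizer lists the model's persistence values. For general integer variables, NST compute $Z^*$ over the convex hull of a binary expansion of $\mathcal X$.

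Let $x^*$ maximize $\Phi$, and write $p_i=p_i(x^*)$ and $v_i=p_i(1-p_i)$. There are Lagrange multipliers $\lambda^*\ge0$ for $Ax\le b$ (Rockafellar 1970, Theorem 28.2). With $t=A'\lambda^*$, the optimality conditions are $b'\lambda^*=t'x^*$ and $p_i=P(c_i>t_i)$.

Define the *threshold solution* $R$ by $R_i=\beta_i$ if $c_i>t_i$, and $R_i=\alpha_i$ otherwise. It need not be feasible, but $ER=x^*$. The random variable $D(c)=b'\lambda^*+(c-t)'R$ has mean $Z_0^*$ under every $\theta\in\Theta$. For all $x\in\mathcal P$,

$$D(c)-c'x=(b-Ax)'\lambda^*+\sum_i|c_i-t_i|\,|R_i-x_i|.\tag{3}$$

Thus $G=D-Z_{\mathcal P}$ is nonnegative, and $E_\theta G=Z_0^*-E_\theta Z_{\mathcal P}$.

The scale that enters our bounds is

$$\kappa_i(p)=\frac{p(1-p)}{f_i(F_i^{-1}(1-p))}\le\sqrt3\,\sigma_i,\qquad \kappa_i(0)=\kappa_i(1)=0.$$

Let $\Gamma(x)$ be the sum of the $m$ largest of the numbers $d_i\kappa_i(p_i(x))$. We abbreviate $\kappa_i=\kappa_i(p_i)$, $\kappa=\max_id_i\kappa_i$, and $\Gamma=\Gamma(x^*)$.

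**Earlier work.** Three lines of research are closest to ours.

The first compares extremal and independent distributions in value, for arbitrary marginals. Agrawal et al. (2012) bound the ratio by $e/(e-1)$ for monotone submodular functions. Yan (2011) obtains a relative gap of order $k^{-1/2}$ for choosing $k$ items with nonnegative values. These results do not address persistence values.

The second bounds linear programs with independent costs. Dyer, Frieze, and McDiarmid (1986) bound the expected minimum by a sum with one term per constraint, where an upper bound on a variable counts as a constraint. Lower bounds appear in Lyons et al. (1999) and Chrétien and Corset (2015).

The third studies large random linear programs and their dual prices (Lueker 1998, Li and Ye 2022). The dual is essentially a quantile regression, so Wilks-type theorems are also relevant (Koenker and Bassett 1982, Boucheron and Massart 2011). This work suggests a gap proportional to $m$. The results we know fix $m$, draw the columns at random, or have constants that depend on curvature or nondegeneracy.

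We add a bound that holds for every matrix with a sharp constant, a resulting guarantee for persistence values, and a first-order formula for the gap that allows $m$ to be nearly as large as $n$.

Our method uses Stein's (1981) integration by parts. We combine it with the fact, familiar in quantile regression, that the divergence of a fit counts the interpolated observations (Li, Liu, and Zhu 2007). The exponential moment argument is in the style of Chatterjee (2007). Lemma 2 is a leave-one-out argument of the kind used by El Karoui et al. (2013).

## 3. Main Results

### 3.1. Expected Optimal Value

Rescaling $x_i$ to $[0,1]$ multiplies $c_i$ and $\kappa_i$ by $d_i$ and leaves $G$ unchanged. We therefore derive the bound for $\alpha=0$ and $\beta=\mathbf 1$. The starting point is a well-behaved choice of dual prices.

**Lemma 1.** *There is a continuous, piecewise linear map $\lambda(c)\ge0$ such that, with $w(c)=A'\lambda(c)$,*

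$$Z_{\mathcal P}(c)=b'\lambda(c)+\sum_i(c_i-w_i(c))^+.$$

*Moreover, $\mathbb R^n$ is covered by finitely many polyhedral cones. Each has a set $B$ of at most $m$ variables and a point $x\in\mathcal P$ such that:*

(i) *$x$ is optimal throughout the cone, and $x_i\in\{0,1\}$ for $i\notin B$;*

(ii) *in the interior of the cone, $\partial w_i/\partial c_i$ is $1$ for $i\in B$ and $0$ otherwise.*

*Proof.* See the appendix. □

Fix any $x\in\mathcal P$. Let $\tau_i=F_i^{-1}(1-x_i)$, and let $I_i$ indicate the event $c_i>\tau_i$, so that $EI_i=x_i$. Since $b'\lambda\ge w'x$,

$$Z_{\mathcal P}(c)\ge w'x+\sum_i(c_i-w_i)I_i=\sum_ic_iI_i-\sum_iw_i(I_i-x_i).\tag{4}$$

The first sum has mean $\Phi(x)$. The second measures how the price of each variable responds to that variable's own coefficient.

For a locally Lipschitz $g$ with $E|g'(c_i)|<\infty$, writing $g(c_i)-g(\tau_i)$ as an integral and applying Fubini's theorem gives

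$$E[(I_i-x_i)g(c_i)]=\int K_i(s)g'(s)\,ds,\qquad K_i(s)=\begin{cases}x_iF_i(s),&s<\tau_i,\\(1-x_i)(1-F_i(s)),&s\ge\tau_i.\end{cases}\tag{5}$$

By log-concavity, $F_i/f_i$ is nondecreasing and $(1-F_i)/f_i$ is nonincreasing on the support. Hence

$$0\le K_i\le\kappa_i(x_i)f_i.\tag{6}$$

Under independence we may condition on the other coefficients and apply (5) to $w_i$. This gives

$$E_\nu[w_i(I_i-x_i)]\le\kappa_i(x_i)\,P_\nu(i\in B).$$

Since $|B|\le m$, these terms add up to at most $\Gamma(x)$. We have proved part (a) of the following theorem.

**Theorem 1.** *Suppose the marginals are log-concave and the program has at most $m$ effective constraints.*

(a) *For every $x\in\mathcal P$, we have $\Phi(x)-\Gamma(x)\le E_\nu Z_{\mathcal P}\le Z_0^*$. In particular,*

$$0\le Z_0^*-E_\nu Z_{\mathcal P}\le\Gamma\le\sqrt3\,m\max_id_i\sigma_i.$$

*If the program is integral, then $E_\nu Z\le Z^*\le Z_0^*\le E_\nu Z+\Gamma$.*

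(b) *If $\kappa>0$, then $E_\nu e^{sG}\le(1-\kappa s)^{-\Gamma/\kappa}$ for $0\le s<1/\kappa$.*

*Proof.* Part (b) is proved in the appendix. □

Thus $Z_{\mathcal P}=D-G$ is an explicit sum of independent terms, minus a remainder whose exponential moments are at most those of a gamma variable with shape $m$ and scale $\kappa$. For integral programs, the theorem also shows that the binary expansion of NST can improve the compact relaxation by at most $\Gamma$.

**Example 1.** Take binary variables with $x_1=\dots=x_n$, so that $m=n-1$, and densities $e^{-|s|}/2$. Then $p_i=\kappa_i=1/2$, $\Gamma=(n-1)/2$, and $Z^*=n/2$. Since $E_\nu Z\le\sqrt{n/2}$, the coefficient 1 of $\Gamma$ cannot be lowered.

The same set $\mathcal X$ is defined by the single equation $x_1+\dots+x_{n-1}=(n-1)x_n$. So the statement about $Z$ can fail without integrality.

Some regularity of the marginals is also needed. Choosing half of $n$ items with fair $\pm1$ coefficients has $m=1$ and a gap of order $\sqrt n$.

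### 3.2. Persistence Values

Identity (3) turns a bound on the value into a bound on the solution. For $\theta\in\Theta$, let $x(c)$ be optimal for (1), with ties broken in any way, and define

$$\Delta_\theta=Z_0^*-E_\theta Z,\qquad q_i=P_\theta(x_i(c)\ne R_i),\qquad V=\sum_i\kappa_iv_i.$$

Let $e_i$ be the total variation distance between the distribution of $x_i(c)$ under $\theta$ and the distribution that the marginal distribution model assigns to $x_i$.

**Theorem 2.** *For log-concave marginals and every $\theta\in\Theta$,*

$$\sum_i\sigma_iq_i^2\le4\Delta_\theta,\qquad\sum_i\kappa_iq_i\le\Delta_\theta+4\sqrt{V\Delta_\theta}.$$

*Both inequalities also hold with $e_i/2$ in place of $q_i$. For integral programs, $\Delta_\nu\le\Gamma$. For integral 0-1 programs, $e_i\le q_i$.*

*Proof.* See the appendix. □

Theorems 1 and 2 give (2), because $4\sqrt3<7$. The second inequality in Theorem 2 is useful when the $p_i$ are small. For an integral 0-1 program with independent coefficients and comparable $\kappa_i$, it says that the optimum differs from $R$ in $O\big(m+\sqrt{m\sum_ip_i}\big)$ coordinates on average.

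**Example 2.** Impose $x_{2j-1}=x_{2j}$ for $j\le m\le n/2$ on binary variables with $N(1,1)$ coefficients. A paired variable equals 1 with probability about $0.841$ in the model and $0.921$ under independence. Hence $\sum_ie_i^2\ge m/100$, and the order $m/n$ in (2) is attained.

To control every variable, we need the constraints to be spread out. Call a problem with 0-1 bounds *$\Lambda$-regular* if $1/\Lambda\le\sigma_i\le1$ and $v_i\ge1/\Lambda$ for all $i$. Below, $C_\Lambda$ denotes constants that depend only on $\Lambda$.

**Proposition 1.** *Consider an integral, $\Lambda$-regular program with $m=\operatorname{rank}A$. Let $h$ be the largest diagonal entry of the orthogonal projection $\Pi$ onto the row space of $A$. Under $\nu$, every variable satisfies $e_i\le q_i\le C_\Lambda\sqrt{mh}$.*

*Proof.* See the appendix. □

The diagonal of $\Pi$ has average $m/n$. If $h=O(m/n)$, every persistence value is therefore correct to within $O(m/\sqrt n)$.

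### 3.3. Size of the Gap

For equality constraints we can also bound the gap from below and compute it. In this subsection, $\mathcal P=\{x\in[0,1]^n:Ax=b\}$, where $A$ has $m\ge1$ independent rows and columns $a_1,\dots,a_n$. We assume $n\ge2$ and $0<p_i<1$ for all $i$. Put

$$\gamma_i=f_i(t_i),\qquad r_i=a_i'\Big(\sum_j\gamma_ja_ja_j'\Big)^{-1}a_i,\qquad\delta^2=\log n\cdot\max_i\frac{\kappa r_i}{\kappa_i^2}.$$

In a network flow problem, $r_i$ is the effective resistance between the ends of arc $i$ when each arc $j$ has conductance $\gamma_j$.

**Theorem 3.** *In this setting, with log-concave marginals:*

(a) $\displaystyle Z_0^*-E_\nu Z_{\mathcal P}\ge\frac m2\,\min_i\sigma_i\,\min_iv_i^2$.

(b) $\displaystyle\Big|\,Z_0^*-E_\nu Z_{\mathcal P}-\frac12\sum_ip_i(1-p_i)\,r_i\,\Big|\le44\,\delta\,\Gamma$.

*Proof.* See the appendix. □

For integral, $\Lambda$-regular programs with equality constraints, the gap $Z^*-E_\nu Z$ therefore has order exactly $m$, whatever the matrix. The error per variable tends to zero if and only if $m=o(n)$.

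Part (b) supplies a correction computed from the model's own solution. The correction equals $\frac12\sum_i\kappa_i\gamma_ir_i$, and $\sum_i\gamma_ir_i=m$. So it gives the gap with relative error $O(\delta)$ whenever the $\kappa_i$ are comparable. For a $\Lambda$-regular problem with $r_i=O(m/n)$, we have $\delta\to0$ as soon as $m=o(n/\log n)$.

### 3.4. Dependent Coefficients

The model is usually applied because the joint distribution is unknown. Its predictions remain accurate under two kinds of weak dependence.

**Proposition 2.** *Let $\theta\in\Theta$.*

(a) *If $T$ is the Kullback–Leibler divergence of $\theta$ from $\nu$, and $T<\infty$, then*

$$Z_0^*-E_\theta Z_{\mathcal P}\le\Gamma+\sqrt{2\kappa\Gamma T}+\kappa T.$$

(b) *Suppose the problem is $\Lambda$-regular and $m=\operatorname{rank}A$. If $\rho$ is the largest eigenvalue of the covariance matrix of $R$ under $\theta$, then*

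$$Z_0^*-E_\theta Z_{\mathcal P}\le C_\Lambda(\rho m^2n^2)^{1/3}.$$

*Proof.* See the appendix. □

For integral programs, Theorem 2 carries both bounds over to persistence values. For instance, pairwise independence gives $\rho\le1/4$. In the $\Lambda$-regular case, the mean squared error then vanishes when $m=o(\sqrt n)$.

## 4. Applications

### 4.1. Matroids and Networks with Exponential Costs

Consider minimizing independent exponential costs with means $\mu_i$ over an integral 0-1 program. We apply Theorem 1 to the negated costs, for which $\kappa_i(p)=\mu_ip$. With $H(p)=p+(1-p)\log(1-p)$, we obtain

$$\min_{x\in\mathcal P}\sum_i\mu_iH(x_i)\ \le\ E\min_{x\in\mathcal X}c'x\ \le\ \min_{x\in\mathcal P}\Big\{\sum_i\mu_iH(x_i)+\max_{|B|\le m}\sum_{i\in B}\mu_ix_i\Big\}.\tag{7}$$

The left inequality is Example 1 of NST. For a linear program with upper bounds $\beta$ in place of 1, $H(x_i)$ becomes $\beta H(x_i/\beta)$, which vanishes as $\beta\to\infty$. The right inequality then reduces to the Dyer–Frieze–McDiarmid bound for exponential costs.

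**Example 3.** Take two loopless matroids of rank $N$ on the same $n$ elements. Call a set feasible if it is a union of $k$ disjoint bases in each matroid. By Edmonds (1970), the convex hull is given by $0\le x\le1$, $\sum_ix_i=kN$, and $x(U)\le k\operatorname{rank}(U)$ for each nonempty flat $U$ of either matroid.

There may be exponentially many rows, but $m=2N$ qualifies. To see this, raise the right-hand side for each flat of rank $j$ to $kj+\varepsilon j(N-j)$. For small $\varepsilon>0$ this is increasing and strictly concave in $j$. By submodularity of rank, two incomparable flats of one matroid then have a strictly larger total right-hand side than their meet and join. Since $x\ge0$, they cannot both be tight. The tight flats of each matroid thus form a chain of length at most $N$.

Suppose that $\mu_i=1$ and that the constant vector with entries $p=kN/n<1$ lies in $\mathcal P$. Since $H$ is convex and $H(p)\ge p^2/2$, inequality (7) gives

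$$nH(p)\le E\min_{x\in\mathcal X}c'x\le\Big(1+\frac4k\Big)nH(p)$$

for every such pair of matroids. This includes the cheapest $k$-factor of any regular bipartite graph of degree greater than $k$.

**Example 4.** For $k$-factors of the complete bipartite graph $K_{N,N}$ with $k\le N/2$, we have $m=2N-1$ and $\kappa_i=p=k/N$. By symmetry, $\gamma_ir_i=m/N^2$. It follows that $\Gamma\le2k$ and $\delta^2\le8(\log N)/k$. Theorem 3 gives

$$E\min_{x\in\mathcal X}c'x=N^2H(k/N)+k+O\big(\sqrt{k\log N}\big).$$

This complements the exact mean field limits that Wästlund (2010) obtains for bounded degrees.

### 4.2. Choice Under Budget Constraints

Now let $A\ge0$ have $m$ rows, with $1\le m\le n$, and let $\alpha=0$. This is the multidimensional integer knapsack problem, which is generally not integral.

The optimal point in Lemma 1 has at most $m$ fractional entries. Rounding them down preserves feasibility and loses at most the sum of the $m$ largest $c_i^+$. For any $a\ge0$, that sum is at most $ma+\sum_i(c_i-a)^+$.

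Put $\bar\mu=\max_i\mu_i^+$ and $\bar\sigma=\max_i\sigma_i$, and take $a=\bar\mu+\bar\sigma(1+\log(n/m))$. The log-concave tail bound gives $E(c_i-a)^+\le\bar\sigma m/n$. Together with Theorem 1, this proves the following.

**Proposition 3.** *For the integer knapsack problem with $m$ budget constraints and log-concave marginals,*

$$\Delta_\nu\le\Gamma+m\big(\bar\mu+2\bar\sigma+\bar\sigma\log(n/m)\big).$$

Suppose the means and ranges are bounded, and the standard deviations are bounded above and away from zero. By Theorem 2, the model's persistence values then have mean squared error $O\big((m/n)\log(en/m)\big)$, for arbitrary weights and budgets. The compact relaxation has the same guarantee, so no description of the knapsack polytope is needed.

## 5. Conclusion

For integral programs with independent log-concave coefficients, the persistency model errs in value by at most a bounded amount per constraint. When the scales are comparable and constraints are few relative to variables, its persistence values are accurate as well. For equality constraints with small effective resistances, the leading error can be computed and removed.

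These results have limits. For the choice of a single alternative, the size of the solution is comparable to $m$, and our bounds do not make the total error in choice probabilities vanish. They also do not cover the marginal moment model, which does not use the true marginals. We leave open whether the logarithm in $\delta$ can be removed, and how large $m$ can be before the conclusion of Proposition 1 ceases to hold for some variable.

## Appendix

Except in the proof of Theorem 2, the bounds are $0\le x\le1$. Expectations are under $\nu$ unless indicated.

**Proof of Lemma 1.** Call $\hat b$ generic if, at every point of $\mathcal P(\hat b)$, the tight constraints, including bounds, have independent normals. A dependence forces $\hat b$ into one of finitely many hyperplanes. By compactness, a sufficiently small increase of $\hat b$ creates no new set of simultaneously tight rows.

Hence there are generic $b^j\ge b$ converging to $b$ for which at most $m$ rows are tight at any point. Passing to a subsequence, we may assume that all $\mathcal P(b^j)$ have the same feasible bases. Here a feasible basis is the set of $n$ constraints tight at a vertex.

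For each $c$, the dual of $\max\{c'x:x\in\mathcal P(b^1)\}$ has a unique solution. Indeed, every dual solution expresses $c$ in terms of the independent normals tight at one fixed primal optimum. Let $\lambda(c)$ be the multipliers of the rows of $A$.

The closed cones spanned by the normals of feasible bases cover $\mathbb R^n$. Fix one such basis. Let $J$ be its set of rows, and let $B$ be the set of variables with no bound in the basis. Then $|B|=|J|\le m$.

On the cone, $\lambda$ is supported on $J$ and is determined by the equations $w_i=c_i$ for $i\in B$. This proves (ii). It also shows that $\lambda$ is linear on each of finitely many closed cones, and hence continuous.

As $j\to\infty$, the vertex of this basis converges to a point $x\in\mathcal P$ at which the same constraints are tight. By complementary slackness, $x$ and $\lambda(c)$ are optimal for the right-hand side $b$ throughout the cone. This proves (i) and the formula for $Z_{\mathcal P}$. □

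By (ii) and continuity, $w_i$ is nondecreasing in $c_i$ with slope at most 1. Complementary slackness also gives, for any optimal $x$,

$$x_i<1\ \Rightarrow\ c_i\le w_i,\qquad x_i>0\ \Rightarrow\ c_i\ge w_i.\tag{8}$$

We use the following notation from now on:

$$z=c-t,\qquad u=w-t,\qquad\psi=R-p,\qquad S=\psi'u,$$

$$L_i(y)=(z_i-y)^+-z_i^++R_iy=\begin{cases}(y-z_i)^+,&z_i>0,\\(z_i-y)^+,&z_i\le0.\end{cases}$$

The function $L_i$ is convex, with $0\le L_i(y)\le|y|$. Since $b'\lambda^*=t'p$ and $b'\lambda\ge w'p$, Lemma 1 gives

$$0\le G\le S-\sum_iL_i(u_i)\le S.\tag{9}$$

**Proof of Theorem 1(b).** In the interior of a cone of Lemma 1, $\partial G/\partial c_i=R_i-x_i$.

If $R_i>x_i$, then $t_i<c_i\le w_i$ by (8). If $R_i<x_i$, then $w_i\le c_i\le t_i$. Thus $u_i(R_i-x_i)\ge0$ for every $i$. Complementary slackness for $\lambda$ and $\lambda^*$ also gives

$$u'(x-p)=(b-Ap)'\lambda+(b-Ax)'\lambda^*\ge0.$$

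Hence $\sum_iu_i(R_i-x_i)\le S$.

Let $\varphi\ge0$ be bounded, nondecreasing, Lipschitz, and piecewise smooth on $[0,\infty)$. Apply (5) at the point $x^*$ to $u_i\varphi(G)$, viewed as a function of $c_i$. Its derivative is

$$\mathbf 1\{i\in B\}\,\varphi(G)+u_i(R_i-x_i)\,\varphi'(G),$$

and both terms are nonnegative. Using (6) and summing over $i$ gives

$$E[S\varphi(G)]\le\Gamma\,E\varphi(G)+\kappa\,E[S\varphi'(G)].\tag{10}$$

Write $G_a=\min(G,a)$. First take $\varphi=1$. Then take $\varphi(G)=G_a$ and let $a\to\infty$. These choices give

$$ES\le\Gamma,\qquad EG^2\le\Gamma^2+\kappa\Gamma.\tag{11}$$

Now take $\varphi(G)=e^{sG_a}$. Since $\varphi'\le s\varphi$ and $S\ge G_a$, inequality (10) yields

$$(1-\kappa s)\,E[G_ae^{sG_a}]\le\Gamma\,Ee^{sG_a}.$$

So $\frac{d}{ds}\log Ee^{sG_a}\le\Gamma/(1-\kappa s)$. Integrate from 0 to $s$ and let $a\to\infty$. □

We also need a local estimate. Suppose $0<p_i<1$, and put $\gamma_i=f_i(t_i)=v_i/\kappa_i$. The tangent inequalities for $\log F_i$ and $\log(1-F_i)$ at $t_i$ give

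$$p_i\big(1-e^{-(1-p_i)y/\kappa_i}\big)\le F_i(t_i+y)-F_i(t_i)\le(1-p_i)\big(e^{p_iy/\kappa_i}-1\big).$$

The function $\bar L_i(y)=EL_i(y)$ has derivative $F_i(t_i+y)-F_i(t_i)$. Since $e^s\le1+s+s^2$ for $|s|\le1$, we obtain, for $|y|\le\kappa_i$,

$$|F_i(t_i+y)-F_i(t_i)-\gamma_iy|\le\frac{\gamma_iy^2}{\kappa_i},\qquad\Big|\bar L_i(y)-\frac{\gamma_iy^2}2\Big|\le\frac{\gamma_i|y|^3}{3\kappa_i}.\tag{12}$$

**Proof of Theorem 2.** We work in the original units. Let $\mathcal A_i$ be the event $x_i(c)\ne R_i$. Both numbers are integers, so (3) gives

$$\sum_iE_\theta[|z_i|\mathbf 1_{\mathcal A_i}]\le\Delta_\theta.$$

Since $P(|z_i|\le s)\le2s/\sigma_i$, the $i$th term is at least $\int_0^\infty(q_i-2s/\sigma_i)^+ds=\sigma_iq_i^2/4$. This proves the first inequality.

For $0<\varepsilon\le1$, estimate (12) gives $P(|z_i|\le\varepsilon\kappa_i)\le4\varepsilon v_i$. The $i$th term is therefore also at least $\varepsilon\kappa_i(q_i-4\varepsilon v_i)$, trivially so if $\kappa_i=0$. Hence

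$$\sum_i\kappa_iq_i\le\Delta_\theta/\varepsilon+4\varepsilon V.$$

Minimizing over $\varepsilon\in(0,1]$ proves the second inequality.

The model's persistence values are those of an optimal solution under an extremal $\theta^*$ (NST, Theorem 1). Let $q_i^*$ be its probabilities of disagreeing with $R$. They obey the same two bounds, because $\Delta_{\theta^*}\le\Delta_\theta$. The law of $R_i$ is the same under $\theta$ and $\theta^*$, so $e_i\le q_i+q_i^*$. The bounds for $e_i/2$ follow by convexity.

For integral programs, $\Delta_\nu\le\Gamma$ by Theorem 1. For integral 0-1 programs, the model's law of $x_i$ is the law of $R_i$, so $e_i\le q_i$. □

The next lemma replaces each price deviation $u_i$ by a bounded variable that is independent of $c_i$.

**Lemma 2.** *Suppose $0<p_i<1$ for all $i$. There are random variables $\eta_i$, each a function of the coefficients other than $c_i$, such that $|\eta_i|\le\kappa_i/2$, $L_i(u_i)\ge L_i(\eta_i)$, and*

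$$\sum_i\gamma_iE\eta_i^2\le3\Gamma,\qquad\sum_iv_iE|u_i-\eta_i|\le5\Gamma.$$

*Proof.* Let $\xi_i$ be the value of $u_i$ when $c_i$ is replaced by $t_i$. By monotonicity, $u_i\ge\xi_i$ when $z_i>0$, and $u_i\le\xi_i$ otherwise. Since $|\psi_i|\ge v_i$, it follows that

$$L_i(u_i)\ge L_i(\xi_i),\qquad\psi_i(u_i-\xi_i)\ge v_i|u_i-\xi_i|.$$

Independence gives $E\psi_i\xi_i=0$ and $EL_i(\xi_i)=E\bar L_i(\xi_i)$. By (9) and (11),

$$\sum_iv_iE|u_i-\xi_i|\le\Gamma,\qquad\sum_iE\bar L_i(\xi_i)\le\Gamma.$$

Let $\eta_i$ be $\xi_i$ truncated to $[-\kappa_i/2,\kappa_i/2]$, so that $L_i(\xi_i)\ge L_i(\eta_i)$. By (12), $\bar L_i(y)\ge\gamma_iy^2/3$ on this interval, and $|\bar L_i'|\ge v_i/4$ outside it. Thus

$$\bar L_i(\xi_i)\ge\gamma_i\eta_i^2/3+v_i|\xi_i-\eta_i|/4.$$

Taking expectations and summing proves both bounds. □

**Proof of Proposition 1.** We may assume $mh\le1$. Regularity gives $\Gamma\le\sqrt3m$ and $\gamma_i\ge1/(\sqrt3\Lambda)$. Each row of $\Pi$ has Euclidean norm at most $\sqrt h$, and each entry has absolute value at most $h$. Since $u=\Pi u$, Lemma 2 gives

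$$E|u_i|\le\sqrt h\,E\|\eta\|_2+h\,E\|u-\eta\|_1\le C_\Lambda\sqrt{mh}.$$

It remains to bound $q_i$ by $E|u_i|$. Condition on the other coefficients. Since $u_i$ has slope in $[0,1]$ as a function of $z_i$, the set $\{z_i>0:u_i\ge z_i\}$ is empty or an interval from 0 to some $y\le\infty$. In the latter case, $u_i\ge\min(z_i,y)$ for all $z_i>0$.

By (8), this set contains the event $\{z_i>0,\ x_i\ne R_i\}$. Let $q$ be its conditional probability. If $q>0$, then $q\le p_i$ and $\sigma_iq\le y$. The conditional mean of $u_i^+$ is therefore at least

$$\int_0^{\sigma_iq}P(z_i>s)\,ds\ge\int_0^{\sigma_iq}(p_i-s/\sigma_i)\,ds\ge\sigma_iv_iq/2.$$

The same argument applies to $z_i<0$ and $u_i^-$. Hence $q_i\le2E|u_i|/(\sigma_iv_i)$. □

**Proof of Theorem 3.** For any $y$ in the row space of $A$, the function $(t+y)'x$ is constant on $\mathcal P$. Thus $Z_{\mathcal P}\le(t+y)'p+\sum_i(z_i-y_i)^+$, or equivalently

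$$G\ge\psi'y-\sum_iL_i(y_i).\tag{13}$$

*Part (a).* Put $a=\min_i\sigma_iv_i$ and take $y=a\Pi\psi$. Given $R$, this vector is fixed and each $z_i$ has density at most $1/a$. So $E[L_i(y_i)\mid R]\le y_i^2/(2a)$. By (13),

$$EG\ge\frac a2E\|\Pi\psi\|^2=\frac a2\sum_i\Pi_{ii}v_i\ge\frac{am}2\min_iv_i.$$

*Part (b): preliminaries.* Let $W=\operatorname{diag}(\gamma_i)$ and $M=A'(AWA')^{-1}A$, so that $M_{ii}=r_i$. Put

$$y=M\psi,\qquad Q=\sum_iv_ir_i.$$

For every vector $\hat u$ in the row space, $\psi'\hat u=\sum_i\gamma_iy_i\hat u_i$. In particular,

$$S=\sum_i\gamma_iy_iu_i,\qquad Q=E\psi'y=\sum_i\gamma_iEy_i^2.\tag{14}$$

The numbers $\gamma_ir_i$ form the diagonal of a projection of rank $m$, so $Q\le\Gamma$. Also $r_i/\kappa_i\ge4\gamma_ir_i$, which gives $\delta\ge n^{-1/2}$. Both $EG$ and $Q$ lie in $[0,\Gamma]$, so we may assume $\delta\le1/10$.

Since $MWM=M$ and $v_j\le\kappa\gamma_j$,

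$$\operatorname{Var}y_i\le\kappa r_i\le\frac{\delta^2\kappa_i^2}{\log n},\qquad|M_{ij}|\le\sqrt{r_ir_j}\le\frac{\delta^2\kappa_i}{\log n}\le\frac{\delta\kappa_i}2.$$

Let $\mathcal E$ be the event that $|y_i|\le3\delta\kappa_i$ for all $i$. Bernstein's inequality and a union bound give

$$P(\mathcal E^c)\le2n\exp\Big(-\frac{9\log n}{2(1+\delta)}\Big)\le2n^{-3}.$$

*Upper bound.* On $\mathcal E$, relations (9) and (14) and Lemma 2 give

$$G\le\sum_i\big[\gamma_iy_i\eta_i-\bar L_i(\eta_i)\big]+\sum_i\big[\bar L_i(\eta_i)-L_i(\eta_i)\big]+3\delta\sum_iv_i|u_i-\eta_i|.$$

Consider a term of the first sum. If $|\eta_i|\ge3|y_i|$, it is nonpositive, because $\bar L_i(\eta_i)\ge\gamma_i\eta_i^2/3$. Otherwise (12) bounds it by

$$\gamma_iy_i^2/2+9\gamma_i|y_i|^3/\kappa_i\le(1/2+27\delta)\gamma_iy_i^2.$$

Each term of the second sum has mean zero and absolute value at most $\kappa$. Its integral over $\mathcal E$ is thus at most $\kappa P(\mathcal E^c)$. The last term has mean at most $15\delta\Gamma$.

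Finally, (11) and $\kappa\le\Gamma$ give $E[G\mathbf 1_{\mathcal E^c}]\le\Gamma\sqrt{2P(\mathcal E^c)}$. Altogether,

$$EG\le(1/2+27\delta)Q+15\delta\Gamma+2n^{-2}\Gamma+2n^{-3/2}\Gamma\le Q/2+44\delta\Gamma.$$

*Lower bound.* We use (13) on $\mathcal E$ and $G\ge0$ elsewhere. Since $\psi'y\le n^2\delta\kappa/2$, we have $E[\psi'y\,\mathbf 1_{\mathcal E}]\ge Q-\delta\Gamma$.

Write $y_i=\zeta_i+r_i\psi_i$, where $\zeta_i$ is independent of $c_i$. Convexity and nonnegativity of $L_i$ give

$$L_i(y_i)\le L_i(\zeta_i^++r_i)+L_i(-\zeta_i^--r_i).$$

The event $\mathcal E$ implies $|\zeta_i|+r_i\le4\delta\kappa_i$, which is an event independent of $c_i$. On this larger event,

$$(\zeta_i^++r_i)^2+(\zeta_i^-+r_i)^2\le\zeta_i^2+8\delta\kappa_ir_i.$$

Integrate over $c_i$, apply (12), and use $E\zeta_i^2\le Ey_i^2$. This gives

$$\sum_iE[L_i(y_i)\mathbf 1_{\mathcal E}]\le(1/2+2\delta)(1+8\delta)Q\le(1/2+8\delta)Q.$$

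Hence $EG\ge Q/2-9\delta\Gamma$. □

**Proof of Proposition 2.** (a) If $\kappa=0$, then $G=0$ almost surely under $\nu$, and hence under $\theta$.

Otherwise, use the entropy inequality $sE_\theta G\le T+\log E_\nu e^{sG}$. Theorem 1(b) and the bound $-\log(1-a)\le a+a^2/(2(1-a))$ give

$$E_\theta G\le\Gamma+\frac Ts+\frac{\Gamma\kappa s}{2(1-\kappa s)}\qquad(0<s<1/\kappa).$$

Substituting $1/s=\kappa+y$ makes the right side $\Gamma+\kappa T+yT+\Gamma\kappa/(2y)$. Minimize over $y>0$.

(b) The case $m=0$ is trivial. Checking the two signs of $u_i$ separately gives

$$\psi_iu_i-L_i(u_i)=z_i^+-(z_i-u_i)^+-p_iu_i\le|z_i|-v_i|u_i|.$$

By (9), this implies $\|u\|_1\le\Lambda\|z\|_1$. Chebyshev's inequality gives $|t_i-\mu_i|\le\sqrt\Lambda$, so $Ez_i^2\le1+\Lambda$.

Keep $m$ independent rows of $A$, call the resulting columns $a_i$, and write $u_i=a_i'\pi$. Zero columns contribute nothing to (9), and we discard them. The $\ell_1$ Lewis weights (see Cohen and Peng 2015) are numbers $\omega_i>0$ with

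$$\sum_i\omega_i=m,\qquad a_i'\Omega^{-1}a_i=\omega_i^2,\qquad\text{where }\Omega=\sum_ia_ia_i'/\omega_i.$$

Write $\|\pi\|_\Omega^2=\pi'\Omega\pi$. Then $|u_i|\le\omega_i\|\pi\|_\Omega$, and so

$$\|\pi\|_\Omega^2=\sum_iu_i^2/\omega_i\le\|\pi\|_\Omega\|u\|_1.$$

Hence $\|\pi\|_\Omega\le\Lambda\|z\|_1$. For any $\varepsilon>0$, inequality (9) now gives

$$G\le\sum_{\omega_i>\varepsilon}|z_i|+\Lambda\|z\|_1\Big\|\sum_{\omega_i\le\varepsilon}\psi_ia_i\Big\|_{\Omega^{-1}}.$$

The first sum has at most $m/\varepsilon$ terms. Under $\theta$, the last norm has second moment at most $\rho\sum_{\omega_i\le\varepsilon}\omega_i^2\le\rho\varepsilon m$. The Cauchy–Schwarz inequality yields

$$E_\theta G\le C_\Lambda\big(m/\varepsilon+n\sqrt{\rho\varepsilon m}\big).$$

Take $\varepsilon=(m/(\rho n^2))^{1/3}$. □
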